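# Risques régularisés non convexes : apprendre une solution stationnaire presque à la vitesse du cas convexe

Claude

*Autonomous unpublished manuscript*

# Regularized non convex risks: learning stationary solutions of linear and latent variable models at nearly the convex rate

## 1. Abstract

With a convex $G$-Lipschitz loss, $O(G^2/\lambda\epsilon)$ examples suffice to minimize a regularized expected risk to accuracy $\epsilon$. We show that this count survives, up to logarithms and in any dimension, for every Lipschitz function of a linear score with bounded features. Neither convexity nor smoothness is needed, provided that a competing solution is charged the quadratic locality measure of non convex bundle methods. With $n$ examples, the output also lies next to a point where the expected objective has a subgradient of norm $\tilde O(G/\sqrt n)$. Earlier dimension-free bounds required the square of this number of examples.

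Latent variable losses with $k$ scores cost a factor $\log k$, which is necessary for our accuracy measure. The upper bound extends to networks with weight decay, with a constant exponential in the depth.

Our estimator solves logarithmically many training problems to global optimality, so it is not efficient in general. Ordinary training cannot replace it: in the worst case, every stationary point of the training objective needs $\Omega((G^2/\lambda\epsilon)^{3/2})$ examples. For losses of a single score, a polynomial time variant attains the exponent $3/2$ for the weaker notion of Goldstein stationarity.

## 2. Introduction

We are given $n$ independent examples from an unknown distribution, and the problem of interest is

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\qquad R(w)=\mathbb E\,\ell(w;z), \tag{1}$$

where the loss $\ell$ may be non convex and non smooth.

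Do and Artières (2012a,b) proved that the approximation gap of their bundle method NRBM falls below $\epsilon$ in $O(G^2/\lambda\epsilon)$ iterations, as in the convex case. That gap concerns the training risk, and its link with stationarity rests on an unproved hypothesis. For black-box Lipschitz functions, stationarity is now known to cost more subgradient calls than convex minimization (Kornowski, 2026; Li and Pan, 2026).

We ask whether the convex rate holds for the kinds of models that motivated NRBM, when one counts examples and measures accuracy on the expected risk. Excess risk is too demanding a measure, since telling two distant wells apart already forces the rate $1/\sqrt n$. The locality measure of NRBM suggests instead

$$gap(w)=\sup_u\Big[f(w)-f(u)-\frac\lambda2\|u-w\|^2\Big]. \tag{2}$$

For convex $R$ this is the excess risk within a factor of two, and it decreases as $G^2/\lambda n$ for convex losses of a linear score (Sridharan et al., 2008). For any $R$, a gap below $\epsilon$ implies stationarity with radius of order $\sqrt{\epsilon/\lambda}$ and slope of order $\sqrt{\lambda\epsilon}$.

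The table gives the bounds at this scale for losses of a single score, with $\kappa=G^2/\lambda\epsilon$.

| Method | Guarantee | Examples |
|---|---|---|
| Global training, by Rademacher bounds (Bartlett and Mendelson, 2002) | gap | $O(\kappa^2)$ |
| One pass, polynomial time (Cutkosky et al., 2023) | Goldstein | $O(\kappa^2)$ |
| Algorithm 1 (Corollary 4.1, Theorem 4.3) | gap, near stationarity | $\tilde O(\kappa)$ |
| Any estimator (Theorem 4.2) | gap or Goldstein | $\Omega(\kappa)$ |
| Any stationary point of the training objective (Theorem 4.4) | gap or Goldstein | $\Omega(\kappa^{3/2})$ |
| Algorithm 2, polynomial time (Theorem 4.5) | Goldstein | $\tilde O(\kappa^{3/2})$ |

Uniform convergence of the raw gradients cannot give these upper bounds. It is dimension-free for smooth losses of a linear score, but not for non smooth ones without a margin assumption (Foster et al., 2018). The bounds of Davis and Drusvyatskiy (2022) require weak convexity, and those of Kornowski et al. (2025) grow with $D$.

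Section 3 sets the notation and describes the estimator. Section 4 contains the analysis.

## 3. Localized Regularized Risk Minimization (LRRM)

### 3.1 Notations

**Training objective.** For a sample $S$, let $R_S$ be the average loss, $f_S=\frac\lambda2\|\cdot\|^2+R_S$ and $\Delta_S=f_S-f$. We write $\mathcal W$ for the closed ball of radius $B$ centered at $0$. The letters $C$ and $c$ denote positive absolute constants. Losses are integrable and minimizers are selected measurably.

**Stationarity.** Let $\partial f$ be the Clarke subdifferential. A point $w$ is *$(\delta,\eta)$-near stationary* if some $u$ with $\|u-w\|\le\delta$ has a subgradient of norm at most $\eta$. It is *$(\delta,\eta)$-Goldstein stationary* if a convex combination of subgradients at such points has norm at most $\eta$. The first property implies the second.

**Gap.** If $gap(w)\le\epsilon$, a minimizer of $f+\lambda\|\cdot-w\|^2$ lies within $\sqrt{2\epsilon/\lambda}$ of $w$. Hence $w$ is $(\sqrt{2\epsilon/\lambda},\sqrt{8\lambda\epsilon})$-near stationary. We always have $gap(w)\le f(w)-\min f$. For convex $R$, taking $u$ halfway to the minimizer gives $gap(w)\ge\frac12(f(w)-\min f)$.

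**Margin losses.** Here $\ell(w;z)=\varphi_z(\langle w,x\rangle)$, with $\|x\|\le1$ and $\varphi_z$ any $G$-Lipschitz function. The ramp loss and the transductive SVM loss are examples.

**Latent losses.** Here $\ell(w;z)=\varphi_z(\langle w,x_1\rangle,\dots,\langle w,x_k\rangle)$, with $\|x_j\|\le 1$ and $\varphi_z$ $G$-Lipschitz for the sup norm. For a latent structural SVM, $G=2$ and $k$ counts the pairs of a label and a hidden state, so $k$ may be exponentially large.

**Network losses.** Here $w=(W^1,\dots,W^p)$ and $h^0=x$ with $\|x\|\le1$. The hidden layers are $h^l=\sigma(W^lh^{l-1})$, and $\ell(w;z)=\varphi_z(W^ph^{p-1})$. The activation $\sigma$ acts coordinatewise, is 1-Lipschitz and vanishes at $0$. The function $\varphi_z:\mathbb R\to[0,\infty)$ is $G$-Lipschitz with $\varphi_z(0)\le R_0$.

### 3.2 Algorithm

Each stage trains on a fresh block of examples and pays for its distance to the previous solution. The price grows linearly with the stage number. The constants $B$ and $\Gamma$ are those of Section 4.1.

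**Algorithm 1** LRRM

- **Input:** $n$ examples, a radius $\delta\in(0,B]$, a failure probability $\beta\in(0,1)$.
- **Initialization:** set $w_0=0$, $K=\lceil\log_2(2B/\delta)\rceil$, $m=\lfloor n/K\rfloor$ and
$$\alpha=\frac{2\Gamma}{\sqrt m}\Big(1+\sqrt{2\log\big(K(K+1)/\beta\big)}\Big).$$
 Form disjoint blocks $S_1,\dots,S_K$ of size $m$.
- **for** $t=1$ to $K$ **do**: set $s_t=6\alpha(t-1)$ and choose
$$w_t\in\operatorname*{argmin}_{w\in\mathcal W}\ f_{S_t}(w)+s_t\|w-w_{t-1}\|.$$
- **Output:** $\hat w=w_K$.

The scheme is a statistical form of the variational principle of Ekeland (1974). Recentering on fresh data follows recursive regularization for convex problems (Allen-Zhu, 2018; Foster et al., 2019). Raising a slope gradually to confine a stationary point is the mechanism of flow trapping in low dimension (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023).

## 4. Convergence analysis for LRRM

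Section 4.2 verifies our assumptions for the three families of losses. Section 4.3 gives the rate and its optimality. Section 4.4 compares the output with the stationary points of the training objective, and Section 4.5 treats the polynomial time variant.

### 4.1 Assumptions

- H1: $f(w)\ge f(0)+\lambda B^2/4$ whenever $\|w\|\ge B$.
- H2: Every loss is $\Gamma$-Lipschitz on $\mathcal W$. For every fixed $w'\in\mathcal W$, every $r>0$ and a sample $S$ of any size $m\le n$,
$$\mathbb E\sup_{w\in\mathcal W,\ \|w-w'\|\le r}|\Delta_S(w)-\Delta_S(w')|\le\frac{\Gamma r}{\sqrt m}.$$

H1 says that the regularizer confines the problem to a ball. H2 is a local complexity bound in the sense of Koltchinskii (2006). Its center is fixed before the sample is drawn, which is why it holds with no assumption on the landscape of $f$.

### 4.2 Preliminary results

We use symmetrization with independent signs $\xi_i$, and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The latter states that for 1-Lipschitz functions $\psi_i$ vanishing at $0$, a bounded set $T\subset\mathbb R^m$ and $q\ge1$,

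$$\Big\|\sup_{t\in T}\Big|\sum_i\xi_i\psi_i(t_i)\Big|\Big\|_{L^q}\le2\,\Big\|\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|\Big\|_{L^q}. \tag{3}$$

**Lemma 4.1** *For every distribution of the examples, H1 and H2 hold with the following constants.*

*(a) Margin losses: $B=4G/\lambda$ and $\Gamma=4G$.*

*(b) Latent losses: $B=4G/\lambda$ and $\Gamma=CG\sqrt{\log(2nk)}\,\log(2n)$.*

*(c) Network losses: $B=2\sqrt{R_0/\lambda}$ and $\Gamma=C^pGB^{p-1}\sqrt{\log(2D)}$.*

**Proof** In (a) and (b), H1 follows from $R(w)\ge R(0)-G\|w\|$. In (c) it follows from $R\ge0$ and $R(0)\le R_0$. The Lipschitz constants on $\mathcal W$ are at most $G$, $G$ and $pGB^{p-1}$.

By symmetrization, it remains to bound, for a fixed sample, the expectation of

$$\frac2m\sup_{w}\Big|\sum_i\xi_i\big(\ell(w;z_i)-\ell(w';z_i)\big)\Big|,$$

where $w\in\mathcal W$ and $\|w-w'\|\le r$.

(a) By (3), it is at most $\frac{4Gr}m\mathbb E\|\sum_i\xi_ix_i\|\le4Gr/\sqrt m$.

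(b) Consider the seminorm $|v|_*=\max_{i,j}|\langle v,x_{ij}\rangle|$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that the Euclidean ball of radius $r$ has a $t$-cover in this seminorm of log-cardinality at most $C(r\,\mathbb E|g|_*/t)^2$, where $g$ is standard Gaussian. Here $\mathbb E|g|_*\le\sqrt{2\log(2mk)}$.

Such a cover approximates all $m$ losses within $Gt$. Dudley's entropy integral, truncated at $t=r/\sqrt m$, gives the bound

$$\frac{CGr}{\sqrt m}\Big(1+\sqrt{\log(2mk)}\int_{r/\sqrt m}^r\frac{dt}t\Big).$$

(c) We peel the layers one at a time, as Golowich et al. (2018) do for the uncentered class. Treat the loss as a last unit $h^p$ with activation $\varphi_z/G$. Put $q=2\log_2(2D)$ and

$$y_l=\Big\|\sup_{w\in\mathcal W,\,\|w-w'\|\le r}\Big\|\sum_i\xi_i\big(h_i^l(w)-h_i^l(w')\big)\Big\|\Big\|_{L^q},\qquad \bar y_l=\Big\|\sup_{w\in\mathcal W}\Big\|\sum_i\xi_ih_i^l(w)\Big\|\Big\|_{L^q}.$$

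Then $y_0=0$, and $\bar y_0\le\sqrt{qm}$ by the Khintchine–Kahane inequality.

Let $W_j$ and $W'_j$ be the weights of unit $j$ of layer $l$ in $w$ and $w'$. The input of this unit changes by

$$\langle W_j-W_j',h_i^{l-1}(w)\rangle+\langle W_j',h_i^{l-1}(w)-h_i^{l-1}(w')\rangle .$$

For $b\in\{r/D,2r/D,\dots,r\}$, let $X_{j,b}$ be the supremum of $|\sum_i\xi_i(h^l_{ij}(w)-h^l_{ij}(w'))|$ under the extra constraint $\|W_j-W'_j\|\le b$. By (3),

$$\|X_{j,b}\|_{L^q}\le2\big(b\,\bar y_{l-1}+\|W'_j\|\,y_{l-1}\big).$$

There are at most $D^2$ pairs $(j,b)$. The largest ratio of $X_{j,b}$ to this bound therefore has $L^q$ norm at most $D^{2/q}\le2$.

For any admissible $w$, rounding the numbers $\|W_j-W'_j\|$ up to the grid gives a vector of norm at most $2r$. Taking the Euclidean norm over units yields

$$y_l\le8r\,\bar y_{l-1}+4\|w'\|\,y_{l-1}.$$

The case $w'=0$, $r=B$ gives $\bar y_l\le8B\bar y_{l-1}$ for $l<p$. By induction, $y_p\le16r(8B)^{p-1}\sqrt{qm}$. ■

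**Lemma 4.2** *Assume H2 and $n\ge K$. With probability at least $1-\beta$, for all $t\le K$ and $u\in\mathcal W$,*

$$|\Delta_{S_t}(u)-\Delta_{S_t}(w_{t-1})|\le\alpha\big(\|u-w_{t-1}\|+\delta\big). \tag{4}$$

**Proof** Condition on $S_1,\dots,S_{t-1}$, which fixes the center $w_{t-1}$. Replacing one example changes the supremum in H2 by at most $2\Gamma r/m$. By the bounded differences inequality, this supremum exceeds $\alpha r/2$ with probability at most $\beta/(K(K+1))$.

Take a union bound over $t$ and over the radii $r=2^j\delta$, $0\le j\le K$. Since $2^K\delta\ge2B$, every $u\in\mathcal W$ lies in one of these balls with $r\le\max(\delta,2\|u-w_{t-1}\|)$. ■

### 4.3 Convergence Rate

Our main result is an oracle inequality whose error term is proportional to the distance between the competitor and the output.

**Theorem 4.1** *Assume H1, H2 and $n\ge K$. Let*

$$\eta=7\alpha K\le C\,\Gamma\sqrt{\frac{K^3\log(2K/\beta)}{n}},$$

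*and suppose that $\eta<\lambda B/8$. With probability at least $1-\beta$, the output of Algorithm 1 satisfies*

$$f(\hat w)\le f(u)+\eta\big(\|u-\hat w\|+\delta\big)\qquad\text{for all }u\in\mathbb R^D. \tag{5}$$

**Proof** We work on the event of Lemma 4.2 and write $r_t=\|w_t-w_{t-1}\|$. The optimality of $w_t$ and (4) give, for $u\in\mathcal W$,

$$f(w_t)+(s_t-\alpha)r_t\le f(u)+(s_t+\alpha)\|u-w_{t-1}\|+2\alpha\delta .$$

Since $\|u-w_{t-1}\|\le\|u-w_t\|+r_t$, it follows that

$$f(w_t)\le f(u)+(s_t+\alpha)\|u-w_t\|+2\alpha(r_t+\delta). \tag{6}$$

At stage $t+1$, compare $w_{t+1}$ with the center $w_t$. By (4),

$$f(w_{t+1})+(s_{t+1}-\alpha)r_{t+1}\le f(w_t)+\alpha\delta. \tag{7}$$

Take $u=w_{t+1}$ in (6) and add (7). The values of $f$ cancel, and $s_{t+1}-s_t-2\alpha=4\alpha$. Hence

$$r_{t+1}\le\frac{r_t}2+\frac{3\delta}4 .$$

As $r_1\le B$, we obtain $r_K\le2^{1-K}B+3\delta/2\le5\delta/2$. Inequality (6) at $t=K$ now reads

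$$f(\hat w)\le f(u)+6\alpha K\|u-\hat w\|+7\alpha\delta,$$

which proves (5) on $\mathcal W$. In particular, $u=0$ gives

$$f(\hat w)\le f(0)+2\eta B<f(0)+\lambda B^2/4. \tag{8}$$

By H1, (5) then holds outside $\mathcal W$ as well. ■

**Corollary 4.1** *Under the conditions of Theorem 4.1 and on the same event:*

*(a) $gap(\hat w)\le\eta^2/2\lambda+\eta\delta$. For margin losses, the choice $\delta=G/(\lambda\sqrt n)$ gives*

$$gap(\hat w)\le\frac{CG^2}{\lambda n}\,\log^3 n\,\log\frac{\log n}{\beta}.$$

*For latent losses, the same bound holds with an extra factor $\log(2nk)\log^2(2n)$.*

*(b) If $f(w)-\min f\ge\frac\mu2\operatorname{dist}(w,\operatorname{argmin}f)^2$ on $\mathcal W$, then*

$$f(\hat w)-\min f\le2\eta^2/\mu+2\eta\delta .$$

**Proof** For (a), insert (5) in (2) and maximize over $\|u-\hat w\|$. With the stated $\delta$, we have $K=O(\log n)$ and $\delta\le\eta/\lambda$.

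For (b), let $e=f(\hat w)-\min f$ and take for $u$ a nearest minimizer. Then

$$e\le\eta\sqrt{2e/\mu}+\eta\delta\le e/2+\eta^2/\mu+\eta\delta .$$

■

In (b), the algorithm does not know $\mu$, and the set of minimizers may be disconnected and of any size. For convex problems, adaptation to growth by restarts is classical (Juditsky and Nesterov, 2014).

The bound in (a) is optimal in $G$, $\lambda$, $n$ and $k$, up to powers of $\log n$.

**Theorem 4.2** *Let $k\ge1$ and $n\ge\log(2k)$. For any estimator, there is a distribution of latent losses with $k$ scores, in dimension at most $k$, such that with probability at least $1/3$,*

$$gap(\hat w)\ge\frac{c\,G^2\log(2k)}{\lambda n}.$$

*For $k=1$, on the same event, $\hat w$ is not $(\delta,\eta)$-Goldstein stationary unless $\eta+\lambda\delta\ge G/(4\sqrt n)$.*

**Proof** First let $k<16$. Take $D=1$ and $\ell=G\zeta w$, where $\zeta$ is a random sign with mean $\theta=\pm1/(4\sqrt n)$. The two laws of the sample have Kullback–Leibler divergence at most $3/16$, hence total variation distance below $1/3$.

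Under one of these laws, $\theta\hat w\ge0$ with probability at least $1/3$, and then $|f'(\hat w)|\ge G|\theta|$. Both claims follow, since $gap=(f')^2/4\lambda$ and $f''=\lambda$.

Now let $k\ge16$. Take $D=k$, $x_j=e_j$, $\theta^2=(\log k)/4n$ and $r=G\theta/8\lambda$. The functions $\chi_j(w)=(r/2-\|w-re_j\|_\infty)_+$ are positive on disjoint sets. Hence $\ell=-G\sum_j\zeta_j\chi_j$ is $G$-Lipschitz for the sup norm, for any signs $\zeta_j$.

Draw an index $J$ uniformly. Given $J$, let the signs be independent, with mean $\theta$ for $j=J$ and mean $0$ otherwise. Then $f=\frac\lambda2\|\cdot\|^2-G\theta\chi_J$.

The mutual information between $J$ and the sample is at most $n\theta^2$. By Fano's inequality, $\chi_J(\hat w)=0$ with probability at least

$$1-\frac{n\theta^2+\log2}{\log k}\ge\frac12 .$$

On this event there are two cases. If $\|\hat w\|\ge r$, the competitor $u=\hat w/2$ gives $gap(\hat w)\ge\lambda r^2/4$. Otherwise $u=re_J$ gives

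$$gap(\hat w)\ge G\theta r/2-\lambda r^2+\lambda r\hat w_J\ge2\lambda r^2 .$$

Since $\lambda r^2=G^2\log k/(256\lambda n)$, some value of $J$ proves the claim. ■

Taking $\log k$ of order $n$ shows that Lipschitz continuity alone gives no dimension-free rate for the gap.

### 4.4 Stationary Solution

For general Lipschitz functions, near stationarity is out of reach of dimension-free local methods (Kornowski and Shamir, 2022). Under H1 and H2, its cost in examples depends only polylogarithmically on the radius.

**Theorem 4.3** *Under the conditions of Theorem 4.1 and on the same event, there is a point $\bar w$ with $\|\bar w-\hat w\|\le\delta$ such that*

$$f(u)\ge f(\bar w)-2\eta\|u-\bar w\|\qquad\text{for all }u\in\mathbb R^D.$$

*In particular, $\hat w$ is $(\delta,2\eta)$-near stationary.*

**Proof** By H1 and (8), the function $f+2\eta\|\cdot-\hat w\|$ has a global minimizer $\bar w$, which lies in the interior of $\mathcal W$. By (5),

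$$f(\bar w)+2\eta\|\bar w-\hat w\|\le f(\hat w)\le f(\bar w)+\eta\|\bar w-\hat w\|+\eta\delta,$$

so $\|\bar w-\hat w\|\le\delta$. The stated inequality follows from the minimality of $\bar w$ and the triangle inequality. By the sum rule, $\partial f(\bar w)$ contains a vector of norm at most $2\eta$. ■

A batch solver such as NRBM aims at a stationary point of $f_S$. The next theorem shows that no choice among these points, including the global minimizer, attains the above rate.

**Theorem 4.4** *For every sufficiently large $n$, there is a distribution of margin losses with the following property. With probability at least $3/4$ over a sample $S$ of size $n$, every $w$ with $0\in\partial f_S(w)$ satisfies*

$$gap(w)\ge\frac{cG^2}{\lambda n^{2/3}},$$

*and is not $(\delta,\eta)$-Goldstein stationary for $f$ unless $\eta+\lambda\delta\ge cG/n^{1/3}$. Moreover, $f$ is convex and satisfies the growth condition of Corollary 4.1(b) with $\mu=\lambda$.*

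**Proof** In outline, the expected objective is flat along many coordinates. Sampling noise drives each of them to an end of its flat interval, and the resulting forces on one further coordinate add up.

Replacing $\ell(w)$ by $(G^2/\lambda)\ell(\lambda w/G)$, we may assume $G=\lambda=1$. Let $d=\lceil n^{1/3}\rceil$ and $a=1/(2000d)$. In this proof, $w_0,\dots,w_d$ are the coordinates of $w$.

Define $\pi(t)=-dt^2$ for $|t|\le a$, and $\pi(t)=-da^2+|t|-a$ otherwise. Let $\psi$ be a $C^1$ function whose derivative equals $1/4$ on $(-\infty,-a/2]$, equals $1$ on $[a/2,\infty)$, and is affine in between.

An example picks $j$ uniformly in $\{1,\dots,d\}$. With probability $1/2$ its loss is $\pi(w_j)$. Otherwise its loss is $\frac\zeta2\psi(w_0+w_j)$, with $\zeta$ a uniform sign. These are 1-Lipschitz margin losses, with $x=e_j$ and $x=(e_0+e_j)/2$ respectively. The expected objective is

$$f(w)=\frac{w_0^2}2+\sum_{j=1}^d\Big(\frac{w_j^2-a^2}2+\frac{|w_j|-a}{2d}\Big)_+ .$$

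It is convex and has the stated growth. Halving $w_0$ shows that $gap(w)\ge w_0^2/4$. Looking at coordinate $0$ of the subgradients shows that Goldstein stationarity requires $\eta+\delta\ge|w_0|$. It therefore suffices to prove $|w_0|>a/2$.

Among the examples with index $j$, let $N_j$ count those of the first kind, and let $T_j$ be the sum of the signs of the others. Put $\bar N=n/2d$. A stationary point of $f_S$ satisfies

$$2nw_0=-\sum_jT_j\psi'(w_0+w_j),\qquad 0\in w_j+\frac{N_j}n\partial\pi(w_j)+\frac{T_j}{2n}\psi'(w_0+w_j). \tag{9}$$

Call $j$ *good* if $|T_j|>16da|N_j-\bar N|$, that is, if $|T_j|/8n>a|1-N_j/\bar N|$.

For $w_j>-a$, every element of $w_j+\frac{N_j}n\partial\pi(w_j)$ is at least $-a|1-N_j/\bar N|$. Since $\psi'\ge1/4$, a good index with $T_j>0$ must have $w_j\le-a$. Likewise, a good index with $T_j<0$ must have $w_j\ge a$.

Suppose that $|w_0|\le a/2$. Then $\psi'(w_0+w_j)$ equals $1/4$ in the first case and $1$ in the second. For the remaining indices we use only $1/4\le\psi'\le1$ and $|T_j|\le16da|N_j-\bar N|$. From (9),

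$$2nw_0\ge X-12da\sum_j|N_j-\bar N|,\qquad X=\sum_j\big(T_j^--\tfrac14T_j^+\big). \tag{10}$$

Each $T_j$ is symmetric, with $\mathbb ET_j^2=\bar N$ and $\mathbb ET_j^4\le3\bar N^2+\bar N\le4\bar N^2$. Hölder's inequality gives $\mathbb E|T_j|\ge\sqrt{\bar N}/2$, so $\mathbb EX\ge3d\sqrt{\bar N}/16$.

Replacing one example changes $X$ by at most 2, so $\operatorname{Var}X\le n$. By Chebyshev's inequality, $X\ge d\sqrt{\bar N}/8$ with probability at least $1-512/d$. By Markov's inequality, $\sum_j|N_j-\bar N|\le10d\sqrt{\bar N}$ with probability at least $9/10$.

These two events do not depend on $w$. On their intersection, (10) and $n\le d^3$ give

$$w_0\ge\frac{d\sqrt{\bar N}}{32n}=\frac1{32}\sqrt{\frac d{2n}}\ge\frac1{46d}>\frac a2,$$

a contradiction. ■

On this distribution, LRRM has excess risk $\tilde O(1/n)$, while every fully converged batch solver has excess risk $\Omega(n^{-2/3})$.

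### 4.5 Extension to a Polynomial Time Variant

For margin losses, a local solver reaches the rate $n^{-1/3}$ of Theorem 4.4 once the loss is suitably smoothed. Obtaining Goldstein stationarity by random smoothing is standard (Lin et al., 2022). To remove the dimension from the sample size, we give the noise the second moment matrix of the data. We then use the regularizer, which confines all stationary points to an ellipsoid of the same shape.

By the rescaling used above, we describe and analyze the method for $G=\lambda=1$. The constant $C_0$ is absolute and sufficiently large.

**Algorithm 2** Smoothed batch training

- **Input:** independent samples $S'$ and $S$ of size $m\ge2$, a radius $\delta\in(0,1]$.
- Set $\tau=C_0(\log m)/m$ and $\rho=\delta/(1+2\sqrt{\log m})$.
- Let $\Sigma_{S'}$ be the average of $xx^\top$ over $S'$. Let $V$ be the span of its eigenvectors with eigenvalue above $\tau$, and $A$ its restriction to $V$.
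- For $w\in V$, put $R^\rho_S(w)=\mathbb E_\omega R_S(w+\rho\omega)$, where $\omega\sim N(0,A)$.
- **Output:** any $w\in V$ with $\|w+\nabla R_S^\rho(w)\|\le\sqrt\tau$.

Let $y$ be the projection of $x$ on $V$. One smoothed loss has gradient $\psi_z(\langle w,y\rangle)\,y$, where $\psi_z$ is the convolution of $\varphi_z'$ with a Gaussian of standard deviation $\rho\|A^{1/2}y\|$. Examples with $y=0$ contribute nothing, and for the others

$$|\psi_z|\le1,\qquad \operatorname{Lip}(\psi_z)\le\frac1{\rho\|A^{1/2}y\|}. \tag{11}$$

The smoothed objective thus has an $L$-Lipschitz gradient with $L=1+1/(\rho\sqrt\tau)$. Its value at $0$ exceeds its minimum by at most $1/2$, so gradient descent meets the stopping test within $\lceil L/\tau\rceil$ steps. The method is therefore polynomial in $m$, $D$ and $1/\delta$, given one eigendecomposition and evaluations of $\psi_z$. For piecewise linear losses, $\psi_z$ is a finite combination of normal distribution functions.

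**Theorem 4.5** *Consider margin losses and $0<\delta\le G/\lambda$. With probability at least $1-3/m$, every admissible output of Algorithm 2 is $(\delta,\eta)$-Goldstein stationary for $f$, with*

$$\eta=C\log^2m\,\sqrt{\frac{G^3}{\lambda\delta m}} .$$

Thus $\tilde O(G^3/\lambda\delta\eta^2)$ examples suffice. The one-pass bound of Cutkosky et al. (2023) gives $O(G^4/\lambda\delta\eta^3)$ for this problem.

**Proof** If $\rho<1/m$ the claim is trivial, because the subgradients of $f$ at the output are bounded by an absolute constant. Assume $\rho\ge1/m$.

*Step 1: second moments.* We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq U$. For $t\ge\sqrt{\|U\|}+b/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+bt/3}\Big).$$

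Let $\Sigma=\mathbb Exx^\top$ and $X_i=\frac1m(\Sigma+\tau I)^{-1/2}(x_ix_i^\top-\Sigma)(\Sigma+\tau I)^{-1/2}$. We may take $b=\|U\|=1/m\tau$ and $\operatorname{tr}U/\|U\|\le1+1/\tau$. With $t=1/2$, we find that with probability at least $1-1/m$,

$$\tfrac12(\Sigma+\tau I)\preceq\Sigma_{S'}+\tau I\preceq\tfrac32(\Sigma+\tau I).$$

The same holds for $S$. Fix a sample $S'$ with this property. As quadratic forms,

$$\Sigma\preceq4A\ \text{ on }V,\qquad\Sigma\preceq4\tau I\ \text{ on }V^\perp. \tag{12}$$

Moreover, $\Sigma_S\preceq6A$ on $V$ with probability at least $1-1/m$.

On this last event, the Cauchy–Schwarz inequality gives $\|A^{-1/2}\nabla R^\rho_S(w)\|\le\sqrt6$ for all $w\in V$. Every admissible output then lies in the ellipsoid

$$\mathcal E=\{A^{1/2}v:\ v\in V,\ \|v\|\le4\}.$$

*Step 2: uniform convergence on the ellipsoid.* Let $R^\rho$ be the smoothed expected risk on $V$, and put

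$$Z=\sup_{w\in\mathcal E}\|\nabla R_S^\rho(w)-\nabla R^\rho(w)\| .$$

For $s\in\{1,\frac12,\frac14,\dots\}$ with $s>\tau$, let $V_s$ be the spectral subspace of $A$ for the interval $(s/2,s]$. There are at most $1+\log_2m$ such subspaces. For $u$ in the unit ball of $V_s$ and $v\in V$, define

$$h_{u,v}(z)=\langle u,y\rangle\,\psi_z(\langle v,A^{1/2}y\rangle).$$

Then $Z\le\sum_sZ_s$, where $Z_s$ is the largest deviation between the sample mean and the expectation of $h_{u,v}$, over these $u$ and $\|v\|\le4$.

Since $|\langle u,y\rangle|\le\sqrt{2/s}\,\|A^{1/2}y\|$, the factor $\|A^{1/2}y\|$ in (11) cancels:

$$|h_{u,v}-h_{\tilde u,\tilde v}|\le|\langle u-\tilde u,y\rangle|+\frac{\sqrt{2/s}}\rho\,|\langle v-\tilde v,A^{1/2}y\rangle| . \tag{13}$$

The class is closed under a change of sign. Symmetrization with standard Gaussian variables $g_i$ therefore gives

$$\mathbb EZ_s\le\frac Cm\,\mathbb E\sup_{u,v}\sum_ig_ih_{u,v}(z_i).$$

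Let $\Pi$ project on the eigenvectors of $A$ with eigenvalue at most $s\rho$, and write $v=v'+v''$ with $v''=\Pi v$. As $\operatorname{tr}A\le1$, the component $v'$ lives in dimension at most $1/s\rho$. Replace it by a point of a net of mesh $\rho\sqrt s/m$. By (13), this changes $h_{u,v}$ by at most $\sqrt2/m$. The size $N$ of the net satisfies

$$\log N\le\frac{C\log m}{s\rho}.$$

Fix $S$ and a net point $v'$. Let $F_{v'}=\sup\sum_ig_ih_{u,v'+v''}(z_i)$, the supremum being over $u$ and $\|v''\|\le4$. By (13) and the Sudakov–Fernique comparison,

$$\mathbb E_gF_{v'}\le C\sqrt m+\frac C{\rho\sqrt s}\Big(\sum_i\|\Pi A^{1/2}y_i\|^2\Big)^{1/2}.$$

The right side does not depend on $v'$. By (12), $\mathbb E\|\Pi A^{1/2}y\|^2\le4\operatorname{tr}(\Pi A^2)\le4s\rho$, so its expectation over $S$ is at most $C\sqrt{m/\rho}$.

Let $\nu$ be the maximum of $u^\top\Sigma_Su$ on the unit ball of $V_s$. Each $F_{v'}$ is a $\sqrt{m\nu}$-Lipschitz function of $g$. By Gaussian concentration, maximizing over the net adds at most $\sqrt{2m\nu\log N}$ to the expectation. Step 1 gives $\mathbb E\nu\le6s+1/m\le7s$. Altogether,

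$$\mathbb EZ_s\le C\sqrt{\frac{\log m}{\rho m}} .$$

Finally, replacing one example changes $Z$ by at most $2/m$. Summing over $s$ and applying the bounded differences inequality, we get with probability at least $1-1/m$

$$Z\le\frac{C\log^{3/2}m}{\sqrt{\rho m}}. \tag{14}$$

*Step 3: return to the original objective.* For an admissible output $w$, the vector

$$w+\nabla R^\rho(w)=\mathbb E_\omega\nabla(f|_V)(w+\rho\omega)$$

has norm at most $\sqrt\tau+Z$.

By the chain rule (Clarke, 1983, Theorem 2.3.10), each gradient of $f|_V$ is the projection on $V$ of a subgradient of $f$ at the same point. By (12), $R$ is $2\sqrt\tau$-Lipschitz along $V^\perp$. At points of $V$, this projection therefore moves a subgradient by at most $2\sqrt\tau$.

Since $\operatorname{tr}A\le1$, Gaussian concentration gives $\mathbb P(\|\rho\omega\|>\delta)\le m^{-2}$. Conditioning on $\|\rho\omega\|\le\delta$ keeps $\omega$ centered, and so changes the above expectation by at most $2/m^2$.

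Hence $w$ is Goldstein stationary with radius $\delta$ and slope $3\sqrt\tau+Z+2/m^2$. Inequality (14) and the value of $\rho$ give the stated bound. ■

Two questions are not settled here. We do not know whether the logarithms of Corollary 4.1 are necessary. We also do not know whether a polynomial time method can lower the exponent $3/2$ to $1$.

## References

Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In *NeurIPS*, 2018.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *COLT*, 2020.

F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

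D. Davis and D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. *Math. Oper. Res.*, 47, 2022.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non-convex risks. *JMLR*, 13, 2012a.

T.-M.-T. Do and T. Artières. Regularized bundle methods for convex and non convex risks: additional material to the JMLR paper. LIP6 report, 2012b.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

D. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *COLT*, 2023.

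A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.

V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 34, 2006.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

G. Kornowski, D. Liu, and K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. In *ICML*, 2025.

G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 23, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In *NeurIPS*, 2022.

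K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2008.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.
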